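# On the Rate of Convergence of the Second Derivative Approximations in a Class of Derivative-free Minimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ting's derivative-free algorithms use forward differences whose step-size is at most of the order of the squared change in $x$. They can converge Q-superlinearly while the second derivative approximation $B_k$ stays away from the Hessian. We ask whether the truncation error of the differences can itself correct $B_k$, and how fast.

We keep the step-size comparable to fixed powers of the latest changes in $x$ and multiply its components by independent random factors. We consider runs that eventually take unit quasi-Newton steps and converge Q-superlinearly to a minimum $x^*$, near which the Hessian $G$ is positive definite and Lipschitz continuous. For the DFP and BFGS updates, almost every such run satisfies

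$$\|B_k-G(x^*)\|\le\theta^k,\qquad \|x^{k+1}-x^*\|\le\theta^k\|x^k-x^*\|$$

for all large $k$. The number $\theta<1$ depends on the dimension and the step-size exponent, but not on the function or the starting data. For Powell's symmetric Broyden (PSB) update we obtain $k^{-\gamma}$ in place of $\theta^k$. No special iterations are made, and no independence of the steps is assumed.

For uniformly convex functions with a bounded, Lipschitz continuous Hessian, we give a BFGS algorithm and a PSB algorithm whose runs are all of the required kind unless they hit $x^*$. An example in two variables shows that the DFP and BFGS matrices need not converge faster than linearly. All results are asymptotic and assume exact arithmetic.

**Keywords:** derivative-free, quasi-Newton update, convergence to the Hessian.

## 1. Introduction

Ting [17] carried the convergence theory of Powell's class of minimization algorithms [14] over to problems in which only values of $f:R^n\to R$ are available. The gradient is replaced by forward differences, and two conditions tie their step-size to the square of the change in $x$. That paper stresses that Q-superlinear convergence does not require $B_k$ to approach the Hessian. It also considers Powell's special iterations [13], which supply the directions that the ordinary steps miss. With them it obtains only two-step superlinear convergence.

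Missing directions are a real obstacle. Let $f$ be symmetric in its first two variables, start on the plane $x_1=x_2$ with $B_1=\beta I$, and step along quasi-Newton directions. With exact gradients, or with equal step-sizes in all coordinates, the usual updates give $B_k(e_1-e_2)=\beta(e_1-e_2)$ for ever. Ge and Powell [7] proved that the DFP and BFGS matrices converge under unit steps, and identified the limit for quadratics (see also [1]). The limit need not be the Hessian [5].

The published guarantees of convergence to the Hessian that we know, for general functions, are of two kinds.

- Some assume or enforce uniform linear independence of the steps [13, 4, 18]. Welzel and Hauser [18] suggest that a perturbation of an ordinary step might replace a special step.
- Others update with Hessian-vector products in additional greedy or random directions, and obtain linear convergence of the matrices [9, 10, 15].

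For the classical updates, the explicit rates in [8, 16] bound the product of the error ratios. They do not give a rate for each ratio or for $B_k$. Liu, Li and Wen [11] show that, for BFGS with exact line searches, no Q-order above one can be guaranteed.

In this paper we show that the truncation error of Ting's differences, once it is randomized, does the work of the special iterations. For DFP and BFGS it gives linear convergence of $B_k$ to the Hessian, although the updates are made only along the quasi-Newton steps. The error has relative size $O(\|x^{k+1}-x^k\|)$, far too small to make the steps independent directly. It is effective because superlinear convergence with a wrong matrix is unstable. The idea that noise drives an iteration off an unstable set is familiar from stochastic approximation [12], and our comparison of two runs is a version of the invariant cone argument of stable manifold theory.

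Section 2 describes the algorithms. Section 3 bounds the number of slow iterations that can occur before the error in $B_k$ is reduced. Section 4 shows that the truncation error cuts off long sequences of fast iterations, and proves the main theorem. Section 5 gives two globally convergent algorithms to which the theorem applies, and the example.

## 2. The class of algorithms

Let $g$ and $G$ be the gradient and Hessian of $f$. We fix a point $x^*$ such that $g(x^*)=0$, $G_*=G(x^*)$ is positive definite, and $G$ is Lipschitz continuous near $x^*$. Vector norms are Euclidean and matrix norms are subordinate to them. The difference gradient is

$$\bar g_i(x,h)=\frac{f(x+h_ie_i)-f(x)}{h_i}=\int_0^1g_i(x+\tau h_ie_i)\,d\tau .\tag{2.1}$$

We write $\bar g^k=\bar g(x^k,h^k)$. For an accepted step $s^k=x^{k+1}-x^k$, the conditions of [17] are

$$\|h^{k+1}\|\le\min(C_1\|s^k\|^2,\|h^k\|),\qquad \|h^k\|-\|h^{k+1}\|\le C_2\|s^k\|^2.\tag{2.2}$$

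Apart from the values of the constants, they say that $\|h^{k+1}\|\le\|h^k\|\le C\|s^k\|^2$.

We take

$$h^k=t_k\zeta^k,\tag{2.3}$$

where $\zeta^1,\zeta^2,\dots$ are independent and uniformly distributed on $[\frac12,1]^n$, and $t_k$ is an integer power of 2. The data $f,x^1,B_1$ are not random. We require that $t_k$, $B_k$ and $x^{k+1}$ be Borel functions of $\zeta^1,\dots,\zeta^k$. A *run* is the sequence produced by one realization of the $\zeta^k$.

The updates have the form $B+\Psi(s,y,Bs)$. With $r=y-b$, the three choices of $\Psi(s,y,b)$ are

$$\begin{aligned}
\text{PSB:}\quad&\frac{rs^T+sr^T}{s^Ts}-\frac{(r^Ts)\,ss^T}{(s^Ts)^2},\\
\text{DFP:}\quad&\frac{ry^T+yr^T}{y^Ts}-\frac{(r^Ts)\,yy^T}{(y^Ts)^2},\\
\text{BFGS:}\quad&\frac{yy^T}{y^Ts}-\frac{bb^T}{b^Ts}.
\end{aligned}$$

Fix one of them and an exponent $p\ge2$. A run is called *regular* if it has the following properties.

**(R1)** $x^k\ne x^*$ for all $k$, and $x^k\to x^*$ Q-superlinearly.

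**(R2)** For all large $k$, with $y^k=\bar g^{k+1}-\bar g^k$,
$$B_ks^k=-\bar g^k,\qquad x^{k+1}=x^k+s^k,\qquad B_{k+1}=B_k+\Psi(s^k,y^k,B_ks^k).$$
Here $B_k$ is symmetric, and for DFP and BFGS it is positive definite.

**(R3)** For all large $k$, the ratio $t_k/\min(\|s^{k-1}\|^p,\|s^k\|^2)$ lies between two positive constants.

A regular run satisfies (2.2) for large $k$, and $p=2$ gives the largest order of step-size that (2.2) permits. The early iterations are unrestricted, so they may use a step bound or a line search.

We move $x^*$ to the origin. For DFP and BFGS we also multiply points by $G_*^{1/2}$, gradients by $G_*^{-1/2}$, and matrices on both sides by $G_*^{-1/2}$, leaving $h^k$ as it is. This preserves regularity, so **for these two updates we assume $G_*=I$** until the end of Section 4.

By (2.1), the truncation error $\xi^k=\bar g^k-g(x^k)$ equals $\Xi(x^k,h^k)$, where

$$\Xi(x,0)=0,\qquad \partial_h\Xi(x,h)=W+O(\|x\|+\|h\|).\tag{2.4}$$

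In the original variables $W=\frac12\operatorname{diag}(G_*)$, so $W$ is nonsingular. We use the notation

$$\rho_k=\|x^k\|,\quad q_k=\frac{\rho_{k+1}}{\rho_k},\quad u^k=\frac{s^k}{\|s^k\|},\quad P_k=I-u^k(u^k)^T,\quad E_k=B_k-G_*.$$

For PSB and DFP put $F_k=E_k$. For BFGS put $F_k=I-B_k^{-1}$, so that $E_k=B_kF_k$. The next lemma is a form of the bounded deterioration property [2].

**Lemma 2.1:** In a regular run $B_k$ is bounded, and for DFP and BFGS so is $B_k^{-1}$ for large $k$. Moreover,

$$F_{k+1}=P_kF_kP_k+O(\rho_k).\tag{2.5}$$

**Proof:** By (R1), $\|s^k\|/\rho_k\to1$ and $\sum\rho_k<\infty$. By (R3) and (2.4),

$$\xi^k=O(t_k)=O(\rho_k^2),\qquad y^k=G_*s^k+O(\rho_k^2).\tag{2.6}$$

For PSB, substitution of $r=-E_ks^k+O(\rho_k^2)$ gives (2.5), and boundedness follows.

For DFP and BFGS, each of $B_k$ and $B_k^{-1}$ is transformed by one of the maps

$$Z\mapsto\Big(I-\frac{vw^T}{v^Tw}\Big)Z\Big(I-\frac{wv^T}{v^Tw}\Big)+\frac{vv^T}{v^Tw},\qquad Z\mapsto Z-\frac{Zww^TZ}{w^TZw}+\frac{vv^T}{v^Tw},$$

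where $\{v,w\}=\{s^k,y^k\}$. By (2.6), the first image is $P_kZP_k+u^k(u^k)^T+O(\rho_k(1+\|Z\|))$. In the second, $Z-Zww^TZ/w^TZw$ lies between $0$ and $Z$ and annihilates $w$, while the last term is $ww^T/\|w\|^2+O(\rho_k)$. Both images therefore have norm at most $(1+O(\rho_k))\max(1,\|Z\|)$, which proves boundedness. The first map acts on $B_k$ for DFP and on $B_k^{-1}$ for BFGS, which gives (2.5). ∎

We need estimates that are uniform over a set of runs. For integers $M,k_0\ge2$, let $\mathcal R=\mathcal R(M,k_0)$ be the set of regular runs such that, for all $k\ge k_0$, the relations in (R2) hold and

$$\|B_k\|\le M,\qquad \frac1M\le\frac{t_k}{\min(\rho_{k-1}^p,\rho_k^2)}\le M,\qquad \max(\rho_{k-1},q_{k-1})\le\varepsilon_0 .$$

For DFP and BFGS we also require $\|B_k^{-1}\|\le M$. Here $\varepsilon_0\le1/3$ is a sufficiently small number depending on $f,p,M$. Every regular run belongs to one of these countably many sets.

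Through Section 4, runs lie in $\mathcal R$ and indices are at least $k_0$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $f,p,M$. In this sense (2.5) and (2.6) hold uniformly, and so do

$$B_kx^{k+1}=E_kx^k+O(\rho_k^2),\qquad B_{k+1}s^{k+1}=E_ks^k+O(\rho_k^2),\tag{2.7}$$

$$t_k\ge\rho_k^p/M,\qquad t_{k+1}\le C\max(q_{k-1},q_k)\,t_k .\tag{2.8}$$

Equations (2.7) come from $B_ks^k=-\bar g^k$ and $B_{k+1}s^{k+1}=B_ks^k-y^k$.

Let $\lambda$ be the least eigenvalue of $G_*$. For small $\varepsilon_0$, the triples $(s^k,y^k,-\bar g^k)$ lie in the cone of all $(s,y,b)$ with $\|y-G_*s\|\le\frac\lambda2\|s\|$ and $\|b-G_*s\|\le\frac\lambda2\|s\|$. The function $\Psi$ is homogeneous of degree zero and smooth near the unit vectors of this cone. Hence nonzero $z,\hat z$ in the cone satisfy

$$\|\Psi(z)-\Psi(\hat z)\|\le C\|z-\hat z\|/\|\hat z\|.\tag{2.9}$$

Since $\Psi(s,b,b)=0$ and $y^k-B_ks^k=\bar g^{k+1}$, it follows that

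$$\|E_{k+1}-E_k\|\le Cq_k.\tag{2.10}$$

Finally, by splitting $v^TG_*v$ we have, for any vector $v$ and orthogonal projector $\Pi$,

$$\lambda\|v\|\le\|G_*\|\,\|\Pi v\|+\|(I-\Pi)G_*v\|.\tag{2.11}$$

## 3. Fast and slow iterations

This section does not use randomness. Let $\sigma_1\ge\dots\ge\sigma_n$ denote singular values, and put

$$\mu_i(k)=\sigma_i(F_k)+C_3\rho_k,$$

where $C_3\ge1$ is at least twice the constant in (2.5). Since $q_k\le1/2$ and $P_k$ is a singular contraction,

$$\mu_i(k+1)\le\mu_i(k),\qquad \mu_n(k+1)\le C\rho_k.\tag{3.1}$$

Monotonicity of this kind goes back to Fletcher [6].

Let $\delta>0$ be smaller than a constant that depends only on $f,p,M$. For $1\le r<n$ define

$$J(\delta,r)=\{k\ge k_0:\ \mu_r(k)\ge\delta,\ \ \mu_{r+1}(k)<\delta^{13}\}.$$

By (3.1) this is an interval of integers, possibly empty or infinite. We call $k\in J(\delta,r)$ *$\delta$-fast* if $q_k\le\delta^{10}$, and *$\delta$-slow* otherwise.

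For $k\in J(\delta,r)$, let $\Pi_k$ be the spectral projector of $F_k$ belonging to its $r$ eigenvalues of largest modulus. Let $V_k$ be its range, and put $\alpha_k=\|\Pi_ku^k\|$. Then $\rho_k\le\delta^{13}$ and $\sigma_r(F_k)\ge\delta/2$. Also $\Pi_k$ commutes with $E_k$, and

$$\|(I-\Pi_k)E_k\|\le C\delta^{13},\qquad \|E_kv\|\ge c\delta\|\Pi_kv\|\quad\text{for all }v.\tag{3.2}$$

**Lemma 3.1:** Let $k,k+1\in J(\delta,r)$, and put $\pi_k=\mu_1(k)\cdots\mu_r(k)$. Then

(i) $\pi_{k+1}\le(1-\alpha_k^2)(1+C\delta^{12})\,\pi_k$,

(ii) $\|\Pi_{k+1}-\Pi_k\|\le\alpha_k+C\delta^{12}$,

(iii) $\|F_{k+1}v\|\ge c\delta^2\|v\|$ for all $v\in V_k$.

**Proof:** The symmetric matrix $X=P_k\Pi_kF_kP_k$ has rank at most $r$, and $\|F_{k+1}-X\|\le C\delta^{13}$ by (2.5). Hence $\sigma_r(X)\ge\delta/4$, and the range of $X$ is the $r$-dimensional space $P_kV_k$.

Write $\Pi_kF_k=UDU^T$, where $U$ has $r$ orthonormal columns. The product of the nonzero eigenvalues of $X$ is

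$$\det D\cdot\det(U^TP_kU)=(1-\alpha_k^2)\det D.$$

Since $\mu_i(k+1)\le(1+C\delta^{12})\sigma_i(X)$ for $i\le r$, this gives (i).

Let $\Pi$ be the orthogonal projector onto $P_kV_k$. A unit vector $v\in V_k$ satisfies $\|v-P_kv\|\le\alpha_k$, so $\|(I-\Pi)\Pi_k\|\le\alpha_k$. Also $\|(I-\Pi)F_{k+1}\|\le C\delta^{13}$, so $\|(I-\Pi)\Pi_{k+1}\|\le C\delta^{12}$. Orthogonal projectors of equal rank satisfy $\|\Pi-\Pi'\|=\|(I-\Pi)\Pi'\|$, and (ii) follows.

The inequality $\sigma_r(X)\le\|F_k\|\sigma_r(P_k\Pi_k)$ shows that $\|P_kv\|\ge c\delta\|v\|$ on $V_k$. As $P_kv$ lies in the range of $X$, we get $\|Xv\|=\|XP_kv\|\ge c\delta^2\|v\|$. This gives (iii). ∎

For a given run define

$$a=\frac{\lambda}{3\,(\|G_*\|+\sup_{k\ge k_0}\|E_k\|)}.\tag{3.3}$$

This number is bounded away from zero on $\mathcal R$.

**Theorem 3.2:** The interval $J(\delta,r)$ contains at most $4na^{-2}\log(1/\delta)$ indices that are $\delta$-slow. For DFP and BFGS, these come after all of its $\delta$-fast indices.

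**Proof:** Let $k,k+1\in J(\delta,r)$ with $k$ slow. Apply $I-\Pi_k$ to the second equation of (2.7) and divide by $\|s^{k+1}\|$. By (3.2),

$$\|(I-\Pi_k)B_{k+1}u^{k+1}\|\le C\delta^{13}/q_k\le C\delta^3 .$$

Therefore $\|(I-\Pi_k)G_*u^{k+1}\|\le\|E_{k+1}\|\alpha_{k+1}+C\delta^3$. Lemma 3.1(ii) gives $\|\Pi_ku^{k+1}\|\le\alpha_k+\alpha_{k+1}+C\delta^{12}$. Inserting both bounds in (2.11), we find

$$\lambda\le(\|G_*\|+\|E_{k+1}\|)(\alpha_k+\alpha_{k+1})+C\delta^3 .$$

Hence $\max(\alpha_k,\alpha_{k+1})\ge a$.

On $J(\delta,r)$ the product $\pi_j$ is nonincreasing and lies between $\delta^{n-1}$ and $C$. By Lemma 3.1(i), $\pi_{j+1}\le e^{-a^2/2}\pi_j$ whenever $j,j+1\in J(\delta,r)$ and $\alpha_j\ge a$. So there are at most $2a^{-2}((n-1)\log(1/\delta)+C)$ such $j$. Each accounts for at most two slow indices, and only the last two indices of the interval can be unaccounted for. This proves the first assertion for small $\delta$.

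Now take DFP or BFGS, with $k$ as before, and put $v=F_ku^k$. By (2.7), $\|v\|\ge cq_k-C\delta^{13}$. Since $v$ is within $\delta^{13}$ of $V_k$, Lemma 3.1(iii) gives

$$\|F_{k+1}v\|\ge c\delta^2q_k-C\delta^{13}.\tag{3.4}$$

For DFP, $B_{k+1}$ commutes with $F_{k+1}$, so (2.7) gives

$$F_{k+1}s^{k+1}/\|s^k\|=B_{k+1}^{-1}F_{k+1}v+O(\rho_k).$$

For BFGS, put $b=(u^k)^TB_ku^k\ge1/M$. Using $P_kB_ku^k=B_ku^k-bu^k$ and $F_kB_k=B_k-I$, we obtain from (2.5) and (2.7)

$$s^{k+1}/\|s^k\|=(I-P_kF_kP_k)(B_k-I)u^k+O(\rho_k)=(b-1)u^k+bP_kv+O(\rho_k).$$

As $F_{k+1}u^k=O(\rho_k)$, this gives $F_{k+1}s^{k+1}/\|s^k\|=bF_{k+1}v+O(\rho_k)$.

In both cases (3.4) and $q_k>\delta^{10}$ yield $\|F_{k+1}u^{k+1}\|\ge c\delta^2-C\delta^3$. Equation (2.7) at index $k+1$ then gives $q_{k+1}\ge c\delta^2>\delta^{10}$. Thus $k+1$ is slow. ∎

## 4. Convergence of the matrices

We compare two runs in $\mathcal R$ and mark the second by a hat. Put

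$$d^j=x^j-\hat x^j,\qquad \chi^j=\xi^j-\hat\xi^j,\qquad \beta_j=\hat\rho_j\|B_j-\hat B_j\|.$$

Subtracting the equations $B_js^j=-\bar g^j$ of the two runs gives

$$B_jd^{j+1}=E_jd^j-\chi^j+O\big(\beta_j+(\rho_j+\hat\rho_j)\|d^j\|\big).\tag{4.1}$$

Applying (2.9) to the two triples $(s^j,y^j,-\bar g^j)$ and multiplying by $\hat\rho_{j+1}$ gives

$$\beta_{j+1}\le C\hat q_j\big(\beta_j+\|d^j\|+\|d^{j+1}\|+\|\chi^j\|+\|\chi^{j+1}\|\big).\tag{4.2}$$

Neither relation requires the runs to be close to each other.

We say that the runs *branch at* $k>k_0$ if they have the same $\zeta^1,\dots,\zeta^{k-1}$ and the same $t_k$. In that case put $\omega=\zeta^k-\hat\zeta^k$. The quantities $d^{k-1},d^k,\beta_{k-1},\chi^{k-1}$ vanish, so (4.2) gives $\beta_k\le Cq_{k-1}\|\chi^k\|$. By (2.4), $\chi^k=t_kW\omega+O(\rho_kt_k\|\omega\|)$. Since $\rho_k\le q_{k-1}\le\varepsilon_0$, equation (4.1) yields

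$$B_kd^{k+1}=-t_kW\omega+O(q_{k-1}t_k\|\omega\|),\qquad \|d^{k+1}\|\ge c\,t_k\|\omega\|.\tag{4.3}$$

The vectors $\zeta^1,\dots,\zeta^{k-1}$ determine $\rho_{k-1}$ and $\rho_k$. Because $t_k$ is a power of 2, they leave at most $C$ possible values of $t_k$ for a run in $\mathcal R$.

**Lemma 4.1:** Almost every run in $\mathcal R$ satisfies $\rho_{k+1}\ge\rho_k^{p+1}$ for all large $k$.

**Proof:** If two runs branch at $k$ and both violate the inequality, then (4.3) and (2.8) give $\|\omega\|\le C\rho_k\le C3^{k_0-k}$. So, for a given past and a given $t_k$, the offending $\zeta^k$ lie in a set of diameter at most $C3^{k_0-k}$. The probabilities of violation are therefore summable, and the Borel–Cantelli lemma applies. ∎

Let $z^k$ be a unit vector such that $G_*^{-1}Wz^k$ is an eigenvector of $E_{k-1}$ for an eigenvalue of largest modulus. We choose it as a function of $\zeta^1,\dots,\zeta^{k-1}$.

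**Lemma 4.2:** Let two runs branch at $k$, with $\omega$ parallel to $z^k$ and $\|\omega\|\ge\delta$. Suppose that $l>k$ and that the indices $k-1,\dots,l$ are $\delta$-fast in both runs. Then $\hat\rho_l\ge\rho_k^{3p}$.

**Proof:** Put $w_j=\beta_j+t_j+\hat t_j$. For $k\le j<l$, (4.2) and (2.8) give

$$w_{j+1}\le C\delta^{10}(w_j+\|d^j\|+\|d^{j+1}\|).\tag{4.4}$$

We show by induction that, for $k<j\le l$,

$$\|E_jd^j\|\ge\delta^2\|d^j\|,\qquad w_j\le\delta^4\|d^j\|,\qquad \|d^j\|\ge\delta^{3(j-k)-1}t_k.\tag{4.5}$$

Let $j=k+1$, and write $d=d^{k+1}$ and $v=t_kG_*^{-1}W\omega$. By (4.3), $\|d\|\ge c\delta t_k$, which gives the third inequality. The second follows from (4.4), because $w_k\le Ct_k$. The choice of $z^k$ and (2.10) give $\|E_kv\|\ge c\delta\|v\|$, and (4.3) can be written

$$d+v=-G_*^{-1}E_kd+O(\delta^{10}\|v\|).$$

Multiplying by $E_k$ shows that $\|v\|\le C\|E_kd\|/\delta$. The same equation then shows that $\|d\|\le C\|E_kd\|/\delta$. With (2.10), this gives the first inequality.

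Now assume (4.5) for some $j<l$. By (4.1),

$$B_jd^{j+1}=E_jd^j+O(\delta^4\|d^j\|).\tag{4.6}$$

Hence $\|d^{j+1}\|\ge c\delta^2\|d^j\|\ge\delta^3\|d^j\|$, and (4.4) gives $w_{j+1}\le C\delta^7\|d^{j+1}\|$. These prove the last two inequalities for $j+1$.

For the first, rewrite (4.6) as

$$G_*d^{j+1}=E_j(d^j-d^{j+1})+O(\delta\|d^{j+1}\|).$$

By (3.2), $\|(I-\Pi_j)G_*d^{j+1}\|\le C\delta\|d^{j+1}\|$. So (2.11) gives $\|\Pi_jd^{j+1}\|\ge c\|d^{j+1}\|$. Using (3.2) and (2.10), we find

$$\|E_{j+1}d^{j+1}\|\ge(c\delta-C\delta^{10})\|d^{j+1}\|\ge\delta^2\|d^{j+1}\|.$$

This completes the induction.

Since $l$ is fast, (2.7) gives $\|E_lx^l\|\le C\delta^{10}\rho_l$. As $\rho_l\le\|d^l\|+\hat\rho_l$, we have

$$\delta^2\|d^l\|\le\|E_ld^l\|\le C\delta^{10}\|d^l\|+C\hat\rho_l .$$

Therefore $\hat\rho_l\ge\delta^3\|d^l\|\ge\delta^{5(l-k)}t_k$. On the other hand, the fast indices give $\hat\rho_l\le\delta^{10(l-k)}$. Together these imply $\hat\rho_l\ge\hat\rho_l^{1/2}t_k$, so that

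$$\hat\rho_l\ge t_k^2\ge\rho_k^{2p}/M^2\ge\rho_k^{3p}.\qquad ∎$$

**Lemma 4.3:** For $k>k_0$, let $\mathcal Q(k,\delta)$ be the event that the run lies in $\mathcal R$ and that, for some $l>k$, the indices $k-1,\dots,l$ are $\delta$-fast and $\rho_l<\rho_k^{3p}$. Then

$$\Pr\big(\mathcal Q(k,\delta)\mid\zeta^1,\dots,\zeta^{k-1}\big)\le C\delta .$$

**Proof:** Fix the past and one possible value of $t_k$. Let $Z$ be the Borel set of those $\zeta^k$ that produce this value and give $\mathcal Q(k,\delta)$ positive conditional probability. Extend any two points of $Z$ to runs in $\mathcal Q(k,\delta)$, and put the hat on a run with the smaller $l$. By Lemma 4.2, the two points cannot differ by a multiple of $z^k$ of length $\delta$ or more.

So $Z$ meets each line parallel to $z^k$ in a set of diameter at most $\delta$. By Fubini's theorem its probability is at most $C\delta$. Summing over the values of $t_k$ proves the lemma. ∎

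We can now state the main result, in the original variables.

**Theorem 4.4:** Assume that $g(x^*)=0$, that $G(x^*)$ is positive definite, and that $G$ is Lipschitz continuous near $x^*$. Take any algorithm of Section 2 and any starting data. Outside an event of probability zero, every regular run satisfies

$$\|B_k-G(x^*)\|\le\varepsilon_k,\qquad \|x^{k+1}-x^*\|\le\varepsilon_k\|x^k-x^*\|$$

for all large $k$, where

(i) for DFP and BFGS, $\varepsilon_k=\theta^k$, with $\theta<1$ depending only on $n$ and $p$;

(ii) for PSB, $\varepsilon_k=k^{-\gamma}$, with $\gamma>0$ depending only on $n$, $p$ and the condition number of $G(x^*)$.

**Proof:** We work in one set $\mathcal R$. Put $L_k=\log(1/\rho_k)$ and $\Lambda=3p(p+1)$. Let $k(i)$ be the first $k>k_0$ with $L_k\ge\Lambda^i$. By Lemma 4.1, almost every run in $\mathcal R$ satisfies, for large $i$,

$$L_{k(i)}<(p+1)\Lambda^i,\qquad\text{and hence}\qquad L_{k(i+1)}>3pL_{k(i)}.\tag{4.7}$$

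For a large integer $A$, put $\delta_r=\exp(-13^{r-1}A)$ for $r=1,\dots,n$. The event $\{k(i)=k\}$ is determined by $\zeta^1,\dots,\zeta^{k-1}$. So Lemma 4.3 bounds the probability of the union of the events $\mathcal Q(k(i),\delta_r)$, over $i\le A^2$ and $r<n$, by $CA^2e^{-A}$. This is summable in $A$. Hence, for almost every run in $\mathcal R$, none of these events occurs once $A$ is large. We fix such a run and such an $A$.

*A covering of the indices.* Put

$$S=13^nA,\qquad N=4na^{-2}S,\qquad Q=10NS .$$

Suppose that

$$\mu_1(k)\ge e^{-A}\qquad\text{and}\qquad L_{k-1}\ge S.\tag{4.8}$$

Then $\mu_1(k)\ge\delta_1$, and $\mu_n(k)<\delta_n$ by (3.1). If $r$ is the least index with $\mu_{r+1}(k)<\delta_{r+1}$, we get $k\in J(\delta_r,r)$. (For $n=1$, (4.8) is impossible.)

Divide each $J(\delta_r,r)$ into maximal intervals of fast indices and maximal intervals of slow indices, and call these intervals *pieces*. The pieces cover all $k$ satisfying (4.8). By Theorem 3.2, each $J(\delta_r,r)$ has at most $N$ slow indices, and the number of pieces is at most

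$$\nu=2n\quad\text{for DFP and BFGS},\qquad \nu=\lceil n(2N+1)\rceil\quad\text{for PSB}.$$

*A bound on $L_k$.* Let $i_0$ be the least integer with $\Lambda^{i_0}\ge Q$. Consider the $\nu+1$ indices

$$k(i_0+1),\ k(i_0+3),\ \dots,\ k(i_0+2\nu+1).\tag{4.9}$$

For large $A$, (4.7) holds for $i\ge i_0$, and $i_0+2\nu+1\le A^2$.

No piece contains two of these indices. Otherwise it would contain all indices from $k(i-1)$ to $k(i+1)$ for some $i$ with $i_0<i\le A^2$. If the piece is fast, (4.7) shows that an event $\mathcal Q(k(i),\delta_r)$ occurs, which has been excluded. If the piece is slow, $L_k$ increases along it by at most $10NS=Q$, whereas $L_{k(i+1)}-L_{k(i)}>\Lambda^i\ge Q$.

So one of the indices (4.9) violates (4.8). All of them satisfy $L_{k-1}\ge Q\ge S$, so that one has $\mu_1(k)<e^{-A}$. Since $\mu_1$ is nonincreasing,

$$\mu_1(k)\ge e^{-A}\quad\text{implies}\quad L_k\le\Lambda^{2\nu+2}Q .\tag{4.10}$$

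*The rates.* For DFP and BFGS we count the indices with $\mu_1(k)\ge e^{-A}$. At most $S+2$ of them have $L_{k-1}<S$, and at most $nN$ are slow. Each of the others is fast, so it satisfies $L_{k+1}\ge L_k+10A$. By (4.10) there are at most $1+\Lambda^{4n+2}Q/(10A)$ of those.

Thus $\mu_1(k)<e^{-A}$ for $k\ge k_0+\Gamma A$, where $\Gamma$ depends only on $n,p$ and a lower bound for $a$. As this holds for all large $A$,

$$\limsup_{k\to\infty}\ \mu_1(k)^{1/k}\le e^{-1/\Gamma}.$$

For PSB the right side of (4.10) is at most $e^{\Gamma A}$, with another constant $\Gamma$ of the same kind. Hence $\mu_1(k)\le e\,L_k^{-1/\Gamma}$ for large $k$. Also $L_k\ge k$ for large $k$, by (R1).

In all cases $E_k\to0$. The run therefore lies in a set $\mathcal R(M,k_0)$, with a larger $k_0$, for which (3.3) gives $a\ge\lambda/(6\|G_*\|)$. For DFP and BFGS this lower bound is $1/6$. We have discarded only countably many null sets, so the argument applies in that set too. Then $\Gamma$ depends only on the quantities named in the theorem.

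Finally, $\|E_k\|\le C\mu_1(k)$, and (2.7) gives $q_k\le C\mu_1(k)$ once $B_k$ is near $G_*$. Constant factors, including those from the change of variables, are absorbed by taking $\theta=e^{-1/(2\Gamma)}$ and $\gamma=1/(2\Gamma)$. ∎

The proof gives $\theta=\exp(-K^{-n})$ with $K$ depending on $p$. We do not claim that this dependence on $n$ is sharp. We also do not know whether the PSB matrices converge linearly. What is missing for that update is the second assertion of Theorem 3.2.

## 5. Application

In this section we assume that

$$mI\le G(x)\le\bar mI\quad(0<m\le\bar m),\qquad G\text{ is Lipschitz continuous on }R^n,\tag{5.1}$$

and that $x^*$ is the minimum. Constants may now depend on the run.

Conditions (2.2) bound $h^k$ by a step that is computed only after $h^k$ has been used. The following algorithms therefore check the step-size after differencing. Algorithm L is a line search BFGS method. Algorithm T is a version of Ting's modified dog-leg method. Its main differences from that method are an undamped PSB update and a new difference gradient after a rejected step.

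Let $t_0=1$. Let $x^1$ be any point, $B_1$ any symmetric matrix (positive definite for L), and $\Delta^1>0$. Iteration $k$ is as follows.

**Step 1:** Let $t$ be the largest power of 2 that does not exceed $t_{k-1}/2$ and, if the previous iteration changed $x$, does not exceed $\|x^k-x^{k-1}\|^p$. While $t>\|\bar g(x^k,t\zeta^k)\|^2$, replace $t$ by the largest power of 2 not exceeding $\frac12\max(t,\|\bar g(x^k,t\zeta^k)\|)^2$. The final value is $t_k$.

**Step 2:** If the previous iteration changed $x$, form $B_k$ by updating with $y^{k-1}=\bar g^k-\bar g^{k-1}$. Algorithm L skips the update if $(y^{k-1})^Ts^{k-1}\le0$.

**Step 3 (L):** Let $v^k=-B_k^{-1}\bar g^k$. Try $\tau=1,\frac12,\frac14,\dots$, as long as $\tau\|v^k\|\ge k^2t_k$, until
$$f(x^k+\tau v^k)\le f(x^k)+\tfrac14\tau(\bar g^k)^Tv^k .\tag{5.2}$$
If such a $\tau$ is found, put $s^k=\tau v^k$ and $x^{k+1}=x^k+s^k$. Otherwise the iteration is *null*.

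**Step 3 (T):** Choose, by a Borel rule, a step with $\|s^k\|\le\Delta^k$ such that $\|s^k\|=\Delta^k$ or $B_ks^k=-\bar g^k$, and such that
$$D_k:=-(\bar g^k)^Ts^k-\tfrac12(s^k)^TB_ks^k\ \ge\ \tfrac12\|\bar g^k\|\min\big(\|s^k\|,\|\bar g^k\|/\|B_k\|\big).\tag{5.3}$$
If $\|s^k\|<k^2t_k$, the iteration is *null*. Otherwise accept the step if it reduces $f$. If it does not, keep $x^k$ and form $B_{k+1}$ with $y^k=\bar g(x^k+s^k,h^k)-\bar g^k$. The iteration is *successful* if $f(x^k)-f(x^k+s^k)\ge0.1D_k$. In that case put $\Delta^{k+1}=2\|s^k\|$, and otherwise put $\Delta^{k+1}=\frac12\|s^k\|$.

A null iteration leaves $x$, $B$ and $\Delta$ unchanged. A minimizer of the quadratic model on the ball is admissible in Step 3 (T), and so is the dog-leg step when $B_k$ is positive definite.

Step 1 terminates when $g(x^k)\ne0$, because each replacement at least halves $t$. After a move it repeats the differencing only if $\|g(x^k)\|\le C\|s^{k-1}\|^{p/2}$. Thus, with $p=4$, a late iteration of a regular run costs $n+1$ function values, unless the preceding one has already squared the error up to a constant factor.

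We use two results of Byrd and Nocedal [3, Theorems 2.1 and 3.2]. They concern any sequence of BFGS updates, with $y_j^Ts_j>0$, of a positive definite matrix.

(a) Suppose that $y_j^Ts_j/\|s_j\|^2$ is bounded below by a positive number and $\|y_j\|^2/y_j^Ts_j$ is bounded above. Then there are $c,C>0$ such that, for every $k$, at least half of the indices $j\le k$ satisfy $s_j^TB_js_j\ge c\|s_j\|^2$ and $\|B_js_j\|\le C\|s_j\|$.

(b) Suppose that $\sum\|y_j-G_*s_j\|/\|s_j\|<\infty$, with $G_*$ positive definite. Then $B_j$ and $B_j^{-1}$ are bounded, and $(B_j-G_*)s_j/\|s_j\|\to0$.

**Theorem 5.1:** Under (5.1), every run of Algorithm L or Algorithm T that does not hit $x^*$ is regular.

**Proof:** Step 1 gives $t_k\le2^{-k}$ and $t_k\le\|\bar g^k\|^2$. Hence

$$\bar g^k-g(x^k)=o(\|\bar g^k\|),\qquad k^2t_k=o(\sqrt{t_k}).\tag{5.4}$$

There are infinitely many non-null iterations. Indeed, during an endless sequence of null ones, $x,B,\Delta$ would be fixed, $\bar g^k$ would tend to $g(x)\neq0$, and $k^2t_k$ would tend to zero. Step 3 would then succeed in finding a long enough step.

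A non-null iteration has $t_{k+1}\le t_k\le\|s^k\|/k^2$, so

$$\bar g^k-g(x^k)=O(k^{-2}\|s^k\|),\qquad y^k=\int_0^1G(x^k+\tau s^k)s^k\,d\tau+O(k^{-2}\|s^k\|).\tag{5.5}$$

Sums and limits below are taken over the non-null iterations.

*Algorithm L.* By (5.5), from some point on no update is skipped and (a) applies. At a late index given by (a), we have $-(\bar g^k)^Tv^k\ge c\|v^k\|^2$, and $\|v^k\|$ is comparable to $\|\bar g^k\|$. By (5.4), the test (5.2) then holds for all $\tau$ below a fixed positive number. So $f(x^k)-f(x^*)$ is reduced by a fixed factor at these indices, and it never increases. It follows that $\sum\|x^k-x^*\|<\infty$, and (b) applies.

Since $B_k$ and $B_k^{-1}$ are bounded, the same estimates hold at every late iteration. They provide a step of length at least $c\|\bar g^k\|\ge c\sqrt{t_k}$ that satisfies (5.2). By (5.4), null iterations cease. The limit in (b) now gives

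$$f(x^k+v^k)-f(x^k)=\tfrac12(\bar g^k)^Tv^k+o(\|v^k\|^2).$$

So $\tau=1$ is accepted, and $g(x^{k+1})=o(\|s^k\|)=o(\|g(x^k)\|)$. This proves (R1) and (R2).

*Algorithm T.* We adapt the argument of [14] and [17]. Put $Y_k=B_k-G(x^k)$. By (5.5),

$$Y_{k+1}=P_kY_kP_k+O(\|s^k\|+k^{-2}).\tag{5.6}$$

Let $S_k$ be $1$ plus the total length of the successful steps before iteration $k$. The rule for $\Delta^k$ bounds the total length of all non-null steps before $k$ by $CS_k$. Hence $\|B_k\|\le CS_k$.

A late successful step reduces $f$, so $\|s^k\|\le C\|\bar g^k\|$. Put $f_k=f(x^k)-f(x^*)$. Using (5.3) and $\sqrt{f_k}\le C\|\bar g^k\|$, we get

$$\sqrt{f_k}-\sqrt{f_{k+1}}\ge c\|s^k\|/S_k\ge c\log(S_{k+1}/S_k).$$

So $S_k$ and $B_k$ are bounded, and $\sum\|s^k\|<\infty$. The Frobenius norm satisfies $\|P_kY_kP_k\|_F^2\le\|Y_k\|_F^2-\|Y_ku^k\|^2$, and therefore (5.6) gives $Y_ku^k\to0$.

Consequently $(s^k)^TB_ks^k\ge\frac m2\|s^k\|^2$ at late non-null iterations. As $D_k>0$, this implies $\|s^k\|\le C\|\bar g^k\|$, and then $D_k\ge c\|s^k\|^2$ by (5.3). The actual reduction in $f$ is $D_k+o(\|s^k\|^2)$, so all these iterations are successful. Since $s^k\to0$, infinitely many of them have $\|s^k\|<\Delta^k$, and hence $B_ks^k=-\bar g^k$.

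Take a late iteration of this kind. Then $\bar g^{k+1}=y^k-B_ks^k=o(\|s^k\|)$, and $\Delta^{k+1}=2\|s^k\|\ge c\sqrt{t_k}$. Thus

$$\|s^{k+1}\|\ge\min(\Delta^{k+1},c\|\bar g^{k+1}\|)\ge c\sqrt{t_{k+1}},$$

and iteration $k+1$ is not null. It follows that $\|s^{k+1}\|\le C\|\bar g^{k+1}\|<\Delta^{k+1}$, so iteration $k+1$ is of the same kind. By induction (R2) holds, and $g(x^{k+1})=o(\|g(x^k)\|)$ gives (R1).

*The step-sizes.* Put $m_k=\min(\|s^{k-1}\|^p,\|s^k\|^2)$. For large $k$, Step 1 gives $t_k\le Cm_k$. Every replacement value of $t$ is at least $c\|g(x^k)\|^2$, because $\|g(x^k)\|\le\|\bar g(x^k,t\zeta^k)\|+Ct$. So $t_k\ge\min(t_{k-1}/2,\,cm_k)$. Eventually $m_k\le m_{k-1}/2$, and then $t_k/m_k\ge\min(t_{k-1}/m_{k-1},\,c)$. This proves (R3). ∎

**Theorem 5.2:** Assume (5.1) and take any starting data. With probability one, Algorithm L either hits $x^*$ or satisfies the bounds of Theorem 4.4(i). With probability one, Algorithm T either hits $x^*$ or satisfies the bounds of Theorem 4.4(ii).

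**Proof:** Combine Theorems 4.4 and 5.1. ∎

Our last theorem shows that $\theta^k$ cannot in general be replaced by a superlinearly decreasing sequence.

**Theorem 5.3:** Let $n=2$, $f(x)=\frac12\|x\|^2$, $B_1=I+\eta e_1e_1^T$ and $x^1=\eta^3(1,1)^T$, with $\eta>0$ small. Apply DFP or BFGS with unit steps and the step-sizes of Step 1. Then every run is regular, and for some $c>0$,

$$\|B_k-I\|\ge c\,3^{-k},\qquad \|x^{k+1}\|\ge c\,3^{-k}\|x^k\|\qquad\text{for all }k.$$

**Proof:** Here $\bar g^k=x^k+\frac12h^k$, so Step 1 gives $t_k\le4\rho_k^2$. Hence (2.5) and (2.7) hold with absolute constants as long as $E_k$ and $\rho_k$ are small.

Let $\eta_k$ be the eigenvalue of $F_k$ of largest modulus, $w^k$ a unit eigenvector for it, and $\alpha_k=|(w^k)^Tu^k|$. We claim that

$$F_k=\eta_kw^k(w^k)^T+O(\eta_k^2),\qquad 0<\rho_k\le\eta_k^2,\qquad |\alpha_k^2-\tfrac12|\le\tfrac1{10}.$$

This holds for $k=1$, where $\eta_1=\eta+O(\eta^2)$ and $\alpha_1^2=\frac12+O(\eta)$.

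Assume it up to $k$. Then (2.7) shows that $q_k$ is comparable to $\eta_k$ and that $u^{k+1}=\pm w^k+O(\eta_k)$. By (2.5),

$$F_{k+1}=\eta_k(P_kw^k)(P_kw^k)^T+O(\eta_k^2).$$

Since $\|P_kw^k\|^2=1-\alpha_k^2$, we obtain

$$\eta_{k+1}/\eta_k=1-\alpha_k^2+O(\eta_k),\qquad \alpha_{k+1}^2=1-\alpha_k^2+O(\eta_k).$$

The first relation puts $\eta_{k+1}/\eta_k$ in $[\frac13,\frac23]$. The second then gives $|\alpha_{k+1}^2-\frac12|\le C\sum_{j\le k}\eta_j\le C\eta\le\frac1{10}$.

The other eigenvalue of $F_{k+1}$ has modulus at most $\|F_{k+1}u^k\|=O(\rho_k)=O(\eta_{k+1}^2)$, with a constant independent of $k$. Finally, $0<\rho_{k+1}\le C\eta_k^3\le\eta_{k+1}^2$. This completes the induction.

Both lower bounds follow from $\eta_k\ge3^{1-k}\eta_1$. Also $q_k\to0$, and (R3) follows as in Theorem 5.1, so the run is regular. ∎
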